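# Sparse Near-Orthogonalizers for Column Diagonally Dominant Systems by Scaling the Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned LSQR converges rapidly when $\operatorname{cond}(AP^{-1})$ is bounded, that is, when $P$ is a *near-orthogonalizer*. This paper asks whether diagonally dominant matrices have near-orthogonalizers of nearly linear size. In general they do not, but a row scaling removes the obstruction. For every nonsingular column diagonally dominant $n\times n$ matrix $A$ and every $\varepsilon\in(0,1)$, there are a reordering, a diagonal matrix $D$ with $\operatorname{cond}(D)\le\sqrt{6n}$, and triangular factors $\tilde L,\tilde U$ with $O(\varepsilon^{-2}n\log^5 n)$ nonzeros such that
$$\operatorname{cond}\big(DA\,(D\tilde L\tilde U)^{-1}\big)\le\frac{1+\varepsilon}{1-\varepsilon}.$$
No bound depends on $\operatorname{cond}(A)$, and the bound on $D$ is optimal up to logarithmic factors. The theorem establishes existence; no fast construction is claimed.

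**Key words.** preconditioning, LSQR, diagonal dominance, incomplete factorization, optimal transport

**MSC codes.** 65F08, 65F10, 65F50

## 1. Introduction

Since Wilkinson [Wil61], column diagonally dominant matrices have been the standard example of a class for which Gaussian elimination is stable without pivoting. The class includes the Laplacians of undirected and directed graphs. Its difficulty is fill-in, and a large literature replaces the exact triangular factors by sparse approximations.

Epperly, Greenbaum, and Nakatsukasa [EGN25] envision software that detects diagonal dominance and then calls a preconditioned iterative solver that is as reliable as a direct method. Toward this goal, they prove that a Lanczos variant of preconditioned LSQR, with iterative refinement, is backward stable for numerically full-rank systems. Their hypothesis on the preconditioner is
$$\operatorname{cond}(AP^{-1})\le C.\tag{1.1}$$
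They call such a $P$ a near-orthogonalizer.

The sparse factorizations that motivate their work come with a different guarantee. For symmetric matrices it reads $(1-\varepsilon)A\preceq P\preceq(1+\varepsilon)A$. This controls the eigenvalues of $AP^{-1}$, whereas (1.1) concerns its singular values. This paper takes up the resulting question:

> Does every diagonally dominant matrix have a sparse factorization that is a near-orthogonalizer?

### 1.1. Our approach: Scaling the rows

Taken literally, the question has a negative answer. For some matrices that are dominant by both rows and columns, (1.1) requires $\Omega(n^{3/2}/(C\log n))$ nonzeros, however they are distributed among factors (Theorem 2.1).

A square system, however, can be replaced by $DAx=Db$ for any positive diagonal $D$. If $\operatorname{cond}(D)$ is polynomial in $n$, then a backward stable solution of the scaled system is also backward stable for the original one. We therefore look for a mild scaling $D$ and a sparse factorization $P$ with
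$$\|D(A-P)x\|\le\varepsilon\|DAx\|\quad\text{for all }x.\tag{1.2}$$
The singular values of $DP(DA)^{-1}$ then lie in $[1-\varepsilon,1+\varepsilon]$.

### 1.2. Our main theorem

**Informal Theorem 1.1 (Sparse near-orthogonalizers).** *After reordering, every column diagonally dominant matrix has an approximate factorization $P=\tilde L\tilde U$ with $O(\varepsilon^{-2}n\log^5n)$ nonzeros that satisfies (1.2) with $\operatorname{cond}(D)\le\sqrt{6n}$. If $A$ is nonsingular and $\varepsilon=1/2$, the single triangular matrix $D\tilde U$ already preconditions $DA$ to condition number $O(\log n)$.*

Theorem 3.1 is the formal statement. The matrix may be dense, nonsymmetric, and arbitrarily ill-conditioned. Given the factors, a numerically full-rank system can be solved backward stably in nearly linear time (Corollary 3.2). The proof starts from an exact LU factorization and uses two minimax arguments, so computing the factors quickly remains open.

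### 1.3. Related work

*Approximate elimination.* Following Spielman and Teng [ST04], spectral approximations of symmetric diagonally dominant matrices have been given by Cholesky factors of linear size [LPS15] and by sampled elimination in a random order [KS16]. Cohen et al. [CKK+18] construct sparse LU factorizations of Eulerian Laplacians. These are the closest earlier results. Like recent Eulerian sparsifiers [JSS+25, PSZZ26], they measure error in energy-type norms derived from the matrix. That literature has fast constructions, which we lack. To our knowledge, it contains no bound of the form (1.2). Wrapping an inner iteration around such a factorization can yield (1.1), but each application then requires products with $A$, and the usual bound on their number grows with $\log\operatorname{cond}(A)$.

*LU preconditioning for least squares.* The idea of using $U$ as a preconditioner, in the hope that $L$ is well-conditioned, comes from Peters and Wilkinson [PW70] and Saunders [Sau79]. For our class, we prove that ordering and scaling make this work with a sparse $U$.

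*Tools.* Our bound on $L^{-1}$ counts records in a random order, as in least-element lists [Coh97]. The geometric step uses the equal-mass cells of semidiscrete optimal transport [AHA98]. Its conclusion is related in spirit to the localization of electrical flows [SRS18]. The choice of $D$ adapts the change-of-density arguments of Maurey [Mau74] and Johnson and Jones [JJ78]. Sampling under exact linear constraints is a standard device in Eulerian sparsification [JSS+25].

### 1.4. Main ideas and outline

The proof rests on three ideas:

1. In a suitable order, the exact lower factor satisfies $\|L^{-1}\|_1=O(\log n)$.
2. For any matrix $X$, the differences between rows of $X$ that appear in one row of $UX$ lie close to a subspace of dimension $O(\log n)$. The total discrepancy is controlled by $AX$. A sparse row can match the subspace component exactly and sample the remainder.
3. These estimates hold naturally in $\ell_1$. One row scaling converts them simultaneously to $\ell_2$.

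Section 2 explains why a new argument and a scaling are needed. Section 3 states and proves the main results.

## 2. Spectral approximation versus near-orthogonalization

### 2.1. An illustrative example

No scaling turns spectral approximation alone into (1.2). Let $n$ be a multiple of four, and let $A$ be the Laplacian of the $n$-cycle. Let $P$ be the Laplacian in which edge $(j,j+1)$ has weight $1+(-1)^j\varepsilon$. Then $(1-\varepsilon)A\preceq P\preceq(1+\varepsilon)A$.

Given $D$, choose indices $a$ and $b$ minimizing $D_{jj}$ over the first and third quarters of the cycle, respectively. Solve $Ax=e_a-e_b$. On each arc between $a$ and $b$, the vector $x$ is linear with slope at least $1/4$ in magnitude. For $j\ne a,b$, it follows that
$$|((P-A)x)_j|=\varepsilon|x_{j+1}-x_{j-1}|\ge\varepsilon/2.$$
Hence $\|D(P-A)x\|\ge\frac\varepsilon2\sqrt{n/4-1}\,\|DAx\|$. The rows of $A$ annihilate linear functions, and a near-orthogonalizer must respect this cancellation.

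### 2.2. Is the scaling needed?

Say that $P$ has *size at most $s$* if $P=F_1^{\pm1}\cdots F_r^{\pm1}$, where $r\ge1$ and the $F_j$ are nonsingular $n\times n$ matrices with at most $s$ nonzeros in total. This covers incomplete factorizations and sparse approximate inverses.

**Theorem 2.1 (Lower bounds without scaling).** *There is a constant $c>0$ such that the following hold for all $n\ge2$ and $C\ge1$.*

*(a) For some nonsingular $A$ that is diagonally dominant by rows and columns, every $P$ satisfying (1.1) has size at least $cn^{3/2}/(C\log n)$.*

*(b) For some strictly row diagonally dominant $A$, every $P$ satisfying (1.1) has size at least $cn^2/\log n$.*

The proof is in Section 3.10. Since $\operatorname{cond}(AP^{-1})\le\operatorname{cond}(D)\operatorname{cond}(DAP^{-1})$, part (a) shows that nearly linear size and a bounded preconditioned condition number require $\operatorname{cond}(D)\ge\sqrt n/\operatorname{polylog}(n)$ in the worst case. Part (b) shows that, under row dominance alone, no bound on $\operatorname{cond}(D)$ in terms of $n$ is possible.

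## 3. Analysis

### 3.1. Notation and assumptions

Matrices are real and $n\ge2$. A matrix is column diagonally dominant if $|a_{jj}|\ge\sum_{i\ne j}|a_{ij}|$ for all $j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the maximum absolute column sum, and $X_i$ for row $i$ of $X$. The symbols $|B|$ and $\le$ are entrywise. The comparison matrix $\mathcal M(B)$ has diagonal entries $|b_{ii}|$ and off-diagonal entries $-|b_{ij}|$. Set
$$\Lambda=\log(2n+1),\qquad\lambda=\log_2(n(n+1)),\qquad k=\lfloor4\Lambda\rfloor,\qquad\Gamma=12\lambda\sqrt\Lambda.$$
We abbreviate $\|B\|_D=\|DBD^{-1}\|$, and $\mathcal Z$ denotes the positive semidefinite $n\times n$ matrices of trace one.

We use the minimax theorem [Sio58] in the following form. For a continuous convex–concave function on a product of compact convex sets, minimization and maximization commute.

### 3.2. Main results

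**Theorem 3.1 (Sparse near-orthogonalizers).** *Let $A\in\mathbb R^{n\times n}$ be column diagonally dominant, possibly singular, and let $0<\varepsilon<1$. After a simultaneous permutation of the rows and columns of $A$, there are a positive diagonal $D$, a unit lower triangular $\tilde L$, and an upper triangular $\tilde U$ such that:*

*(a) $\operatorname{nnz}(\tilde L)+\operatorname{nnz}(\tilde U)=O(\varepsilon^{-2}n\log^5n)$, with an absolute implied constant;*

*(b) $\operatorname{cond}(D)\le\sqrt{6n}$;*

*(c) $\|D(A-\tilde L\tilde U)x\|\le\varepsilon\|DAx\|$ for all $x$;*

*(d) $\|\tilde L\|_D\le4$ and $\|\tilde L^{-1}\|_D\le5\lambda$.*

*If $A$ is symmetric with nonnegative diagonal, one may take $\tilde U=\Delta\tilde L^\top$ with $\Delta$ diagonal and nonnegative.*

For nonsingular $A$, parts (c) and (d) give
$$\operatorname{cond}\big(DA(D\tilde L\tilde U)^{-1}\big)\le\frac{1+\varepsilon}{1-\varepsilon},\qquad\operatorname{cond}\big(DA(D\tilde U)^{-1}\big)\le20\lambda\,\frac{1+\varepsilon}{1-\varepsilon}.\tag{3.1}$$

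Two extensions are immediate. Transposition gives left preconditioners for row dominant matrices, with a column scaling. Also, if $\mathcal M(A)$ has a nonnegative inverse, then $\operatorname{diag}(\mathcal M(A)^{-\top}\mathbf 1)A$ is column dominant. Thus every such matrix (an H-matrix), including every strictly row dominant matrix, has a sparse near-orthogonalizer after row scaling. In that case there is no bound on the scaling.

For the next result, $u$ is the unit roundoff in the standard model of binary floating-point arithmetic. As in [EGN25], the symbols $\lesssim$ and $\ll$ suppress polynomials in $n$ and $\log(1/u)$.

**Corollary 3.2 (Backward stable solves).** *Let $A$ be column diagonally dominant with $\operatorname{cond}(A)u\ll1$. Suppose the ordering, scaling, and factors of Theorem 3.1 for $\varepsilon=1/2$ are given, rounded to working precision. For each $b$, one can compute $\hat x$ with*
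$$(A+\Delta A)\hat x=b,\qquad\|\Delta A\|\lesssim u\|A\|,$$
*using $O\big((\operatorname{nnz}(A)+n\log^5n)\log(1/u)\big)$ floating-point operations.*

### 3.3. Roadmap

Until the end of Section 3.8, assume the *standard case*: $A$ has positive diagonal and is strictly dominant by both rows and columns. We first choose the order.

**Lemma 3.3 (A good ordering).** *In some ordering, the factorizations $A=LU$ and $\mathcal M(A)=L_0U_0$, with $L$ and $L_0$ unit lower triangular, have the following properties. The matrix $U$ is row dominant with positive diagonal, and*
$$\|I-L\|_1\le1,\qquad\mathcal M(U)\ge U_0,\qquad|L^{-1}|\le L_0^{-1},\qquad\|L_0^{-1}\|_1\le\lambda.$$

Fix this ordering. For $j>i$, write $u_{ij}=-\sigma_{ij}w_{ij}$ with $w_{ij}\ge0$ and $\sigma_{ij}=\pm1$. For $X\in\mathbb R^{n\times r}$, define
$$g_{ij}(X)=X_i-\sigma_{ij}X_j,\qquad d_i(X)=\min_{\dim T\le k}\ \sum_{j>i}w_{ij}\operatorname{dist}(g_{ij}(X),T),$$
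where $T$ ranges over subspaces of $\mathbb R^r$. The *defect* $d_i(X)$ measures how far the differences seen by row $i$ are from being $k$-dimensional. The next lemma is the core of the paper.

**Lemma 3.4 (Total defect).** *For every $r$ and every $X\in\mathbb R^{n\times r}$,*
$$\sum_id_i(X)\le\Gamma\sum_i\|(AX)_i\|.$$

We then change the density to obtain a bound on sums of squares.

**Lemma 3.5 (Scaling).** *Let $N=|I-L|$ and $K=\frac16\big(\mathbf 1\mathbf 1^\top/n+N+|L^{-1}|/\lambda\big)$. There is a positive vector $\pi$ with $K\pi\le\pi$ such that, for $D=\operatorname{diag}(\pi_i^{-1/2})$ and every $X$,*
$$\sum_i\frac{d_i(X)^2}{\pi_i}\le2\Gamma^2\|DAX\|_F^2.\tag{3.2}$$

Set $X^0=A^{-1}D^{-1}$. Suppose that the weights in row $i$ of $U$ are replaced by weights $w'_j$ with the same sum, keeping the signs and the diagonal. Row $i$ of $DUX^0$ then changes by
$$\xi_i=\pi_i^{-1/2}\sum_{j>i}(w'_j-w_{ij})\,g_{ij}(X^0).$$
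Put $\alpha_i=2d_i(X^0)/\sqrt{\pi_i}$. Call $w'\ge0$ *admissible* for row $i$ if it has at most $2k+4$ nonzeros and
$$\sum_jw'_j=\sum_jw_{ij},\qquad\sum_j\frac{w'_j}{\pi_j}=\sum_j\frac{w_{ij}}{\pi_j},\qquad\|\xi_i\|\le\alpha_i.\tag{3.3}$$
The second equation is needed only for the symmetric case.

**Lemma 3.6 (Sparse random rows).** *For each row $i$, there is a finitely supported distribution on admissible vectors with mean $(w_{ij})_{j>i}$, such that*
$$\Big\|\sum_i\mathbb E\,\xi_i^\top\xi_i\Big\|\le9\Gamma^2.$$
*Moreover, $\sum_i\alpha_i^2\le8\Gamma^2n$.*

Averaging independent samples then proves the theorem.

### 3.4. Proof of Lemma 3.3

In every symmetric ordering, elimination preserves strict row dominance and strict column dominance [Hig02, ch. 9]. This gives the dominance of $U$ and the bound $\|I-L\|_1\le1$.

Let $B$ and $M$ be the current Schur complements of $A$ and $\mathcal M(A)$. The matrix $M$ keeps a positive diagonal and nonpositive off-diagonal entries. We claim that $b_{ii}\ge m_{ii}$ and $|b_{ij}|\le|m_{ij}|$ for $i\ne j$. This holds initially, and one elimination step preserves it:
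$$b'_{ii}\ge b_{ii}-\frac{|b_{i1}b_{1i}|}{b_{11}}\ge m'_{ii},\qquad|b'_{ij}|\le|b_{ij}|+\frac{|b_{i1}b_{1j}|}{b_{11}}\le|m'_{ij}|.$$
Therefore $U$ has positive diagonal, $\mathcal M(U)\ge U_0$, and $|I-L|\le I-L_0$. The finite Neumann series gives $|L^{-1}|\le L_0^{-1}$.

For the last bound, consider the walk that moves from $j$ to $l\ne j$ with probability $|a_{lj}|/a_{jj}$ and otherwise stops. Row $i$ of $L_0^{-1}$ is a vector $z$ with $z_i=1$ and $z_j=0$ for $j>i$. Since $L_0^{-1}\mathcal M(A)$ is upper triangular,
$$z_j=\sum_{l\ne j}\frac{|a_{lj}|}{a_{jj}}z_l\quad\text{for }j<i.$$
Strict dominance makes the solution of these equations unique. Thus $z_j$ is the probability that the walk started at $j$ visits $i$ before any state later than $i$ in the ordering. The sum $c_j$ of column $j$ of $L_0^{-1}$ is therefore the expected number $R$ of record maxima among the distinct states visited.

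Choose the ordering uniformly at random, independently of the walk. If the walk visits $q$ distinct states, the record indicators are independent with means $1,1/2,\dots,1/q$ [Rén62]. Averaging over the ordering gives
$$\mathbb E\,2^R=\prod_{t=1}^q(1+1/t)\le n+1.$$
By Jensen's inequality, $\mathbb E\sum_j2^{c_j}\le n(n+1)$. Some ordering consequently has $\max_jc_j\le\lambda$. ∎

### 3.5. Proof of Lemma 3.4

We begin with a statement about point sets. Informally, every finite set supports a convex function with small gradients that has a definite kink at each point in all but logarithmically many directions.

**Proposition 3.7.** *Let $\mathcal X\subset\mathbb R^r$ have $m$ points. For each $p\in\mathcal X$, there are a number $h(p)$, a vector $\psi(p)$ with $\|\psi(p)\|\le\sqrt{2\log m}$, and a subspace $T(p)$ of dimension at most $4\log m$ such that*
$$\langle\psi(p),p-q\rangle-h(p)+h(q)\ge\tfrac12\operatorname{dist}(p-q,T(p))\quad\text{for all }p,q\in\mathcal X.\tag{3.4}$$

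*Proof.* Let $G$ be a standard Gaussian vector in $\mathbb R^r$, and consider
$$J(h)=\mathbb E\max_p\big(\langle G,p\rangle-h(p)\big)+\frac1m\sum_ph(p).$$
This continuous function is unchanged when a constant is added to $h$. On the subspace $\sum_ph(p)=0$ it is coercive, because $J(h)\ge\max_p(-h(p))$ there. Hence it has a minimizer $h$.

Let $C_p$ be the convex polyhedron of values of $G$ for which $p$ attains the maximum. Ties have probability zero, so $\partial J/\partial h(p)=1/m-\mathbb P(G\in C_p)$. Every cell therefore has probability $1/m$.

Let $\mu$ be the law of $G$ conditioned on $C_p$. Denote its mean by $\psi(p)$, its covariance by $\Sigma$, and the eigenvalues of $\Sigma$ by $\theta_l>0$. The relative entropy of $\mu$ with respect to the standard Gaussian is $\log m$. Gaussians maximize entropy at a fixed covariance, so
$$2\log m\ge\|\psi(p)\|^2+\sum_l(\theta_l-1-\log\theta_l).$$
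Each summand is nonnegative, and it exceeds $1/2$ when $\theta_l<1/4$. Let $T(p)$ be spanned by the eigenvectors with $\theta_l<1/4$. The bounds on $\psi(p)$ and $T(p)$ follow.

Fix $q\ne p$. Under $\mu$, the variable $Y=\langle G,p-q\rangle-h(p)+h(q)$ is positive almost surely. The measure $\mu$ is log-concave, so $S(t)=\mu(Y>t)$ is log-concave [Pré73]. Since $S(0)=1$, we have $S(s+t)\le S(s)S(t)$ for $s,t\ge0$. Integrating over $s$ and $t$ yields the classical inequality $\frac12\mathbb EY^2\le(\mathbb EY)^2$. Consequently,
$$(\mathbb EY)^2\ge\operatorname{Var}Y=\langle p-q,\Sigma(p-q)\rangle\ge\tfrac14\operatorname{dist}(p-q,T(p))^2.$$
The left side of (3.4) is $\mathbb EY\ge0$. ∎

*Proof of Lemma 3.4.* Apply the proposition to the set $\{0,\pm X_1,\dots,\pm X_n\}$. Define
$$\phi_i=\psi(X_i)-\psi(-X_i),\qquad\eta_i=h(X_i)+h(-X_i)-2h(0),\qquad T_i=T(X_i).$$
Then $\|\phi_i\|\le\Phi:=2\sqrt{2\Lambda}$ and $\dim T_i\le k$.

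For $\sigma=\pm1$, add (3.4) for the pairs $(X_i,\sigma X_j)$ and $(-X_i,-\sigma X_j)$. Do the same for the two pairs $(\pm X_i,0)$, and for the two pairs $(0,\pm X_i)$. This gives
$$\langle\phi_i,X_i-\sigma X_j\rangle-\eta_i+\eta_j\ge\tfrac12\operatorname{dist}(X_i-\sigma X_j,T_i),\qquad\langle\phi_i,X_i\rangle-\eta_i\ge0,\qquad\eta_i\ge0.$$

Let $B$ be any row dominant matrix with positive diagonal. Write $b_{ij}=-\tau_{ij}|b_{ij}|$ for $j\ne i$, with $\tau_{ij}=\pm1$. Combine the first inequality, with weights $|b_{ij}|$, and the second, with weight $b_{ii}-\sum_{j\ne i}|b_{ij}|$. We obtain
$$\langle\phi_i,(BX)_i\rangle-(\mathcal M(B)\eta)_i\ge\frac12\sum_{j\ne i}|b_{ij}|\operatorname{dist}(X_i-\tau_{ij}X_j,T_i)\ge0.\tag{3.5}$$

Set $s=\sum_i\|(AX)_i\|$ and $y=\mathcal M(A)\eta$. Taking $B=A$ shows that the positive entries of $y$ sum to at most $\Phi s$. Column dominance and $\eta\ge0$ give $\mathbf 1^\top y\ge0$. Thus the negative entries of $y$ also have total magnitude at most $\Phi s$. By Lemma 3.3,
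$$-\mathbf 1^\top\mathcal M(U)\eta\le-\mathbf 1^\top U_0\eta=-\mathbf 1^\top L_0^{-1}y\le\lambda\Phi s.$$
The identity $UX=L^{-1}AX$ gives $\sum_i\|(UX)_i\|\le\lambda s$. Now take $B=U$ in (3.5) and sum over $i$:
$$\sum_id_i(X)\le4\lambda\Phi s\le\Gamma s.\qquad∎$$

### 3.6. Proof of Lemma 3.5

The defect $d_i(X)$ depends only on $XX^\top$. Indeed, it is invariant under linear isometries of the row space, and projecting $T$ onto the row space does not increase any of the distances. We may thus define
$$v_i(Z)=d_i(A^{-1}Y)^2\quad\text{for any }Y\text{ with }YY^\top=Z\succeq0.$$
Taking $Y=Z^{1/2}$ shows that $v_i$ is continuous and positively homogeneous of degree one.

It is also concave. Let $X=[X'\ X'']$, and let $T'$ and $T''$ be the projections of a subspace $T$ onto the two groups of coordinates. Since $T\subset T'\oplus T''$,
$$\operatorname{dist}(g_{ij}(X),T)^2\ge\operatorname{dist}(g_{ij}(X'),T')^2+\operatorname{dist}(g_{ij}(X''),T'')^2.$$
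Take square roots, sum with weights $w_{ij}$, and apply the triangle inequality in $\mathbb R^2$. The result is $d_i(X)^2\ge d_i(X')^2+d_i(X'')^2$. Hence $v_i$ is superadditive, and so concave.

Consider the set
$$\mathcal T=\Big\{t>0:\ \sum_it_i=1,\quad t_i\le\Big(\sum_jK_{ij}/t_j\Big)^{-1}\text{ for all }i\Big\}.$$
Its inequalities say that $\pi=1/t$ satisfies $K\pi\le\pi$. The set is convex because weighted harmonic means are concave. It is compact because the inequalities imply $t_i\le6nt_j$ for all $i,j$. It is nonempty because $\|K\|_1\le1/2$, so $\pi=(I-K)^{-1}\mathbf 1$ qualifies after normalization.

Define $f(t,Z)=\sum_it_i\big(v_i(Z)-2\Gamma^2Z_{ii}\big)$. We claim that $\min_{t\in\mathcal T}f(t,Z)\le0$ for every $Z\in\mathcal Z$. Let $z_i=\sqrt{v_i(Z)}$ and $V=\sum_iz_i$. The case $V=0$ is immediate. Otherwise, put $\pi=(I-K)^{-1}z$. This vector is positive and satisfies $\pi=z+K\pi$ and $\sum_i\pi_i\le2V$. Lemma 3.4 and the Cauchy–Schwarz inequality give
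$$V^2\le\Gamma^2\Big(\sum_i\sqrt{Z_{ii}}\Big)^2\le2\Gamma^2V\sum_i\frac{Z_{ii}}{\pi_i}.$$
Also $\sum_iv_i(Z)/\pi_i\le V$, since $\pi\ge z$. The choice $t\propto1/\pi$ proves the claim.

By the minimax theorem, one $t\in\mathcal T$ satisfies $f(t,Z)\le0$ for all $Z\in\mathcal Z$. By homogeneity, the same holds for all $Z\succeq0$. Taking $\pi=1/t$ and $Z=(AX)(AX)^\top$ gives (3.2). ∎

### 3.7. Proof of Lemma 3.6

Since $DAX^0=I$, the bound on $\sum_i\alpha_i^2$ follows from (3.2).

Fix $Z\in\mathcal Z$, and let $X^1=X^0Z^{1/2}$. For row $i$ and $l=0,1$, choose a subspace $T^l$ attaining $d_i(X^l)$, with orthogonal projector $\Pi^l$. Consider the vectors $w'\ge0$ that satisfy the two equations in (3.3) and, for $l=0,1$,
$$\sum_j(w'_j-w_{ij})\,\Pi^lg_{ij}(X^l)=0,\qquad\sum_j(w'_j-w_{ij})\operatorname{dist}(g_{ij}(X^l),T^l)=0.$$
They form a bounded polytope that contains the original weights and is defined by at most $2k+4$ equations. Each vertex has at most $2k+4$ nonzeros. Each point of the polytope satisfies
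$$\Big\|\sum_j(w'_j-w_{ij})g_{ij}(X^l)\Big\|\le\sum_j(w'_j+w_{ij})\operatorname{dist}(g_{ij}(X^l),T^l)=2d_i(X^l).$$

Express the original weights as a convex combination of vertices, and use this combination as a distribution. The case $l=0$ shows that the vertices are admissible. The case $l=1$ and (3.2) show that $V=\sum_i\mathbb E\,\xi_i^\top\xi_i$ satisfies
$$\operatorname{tr}(VZ)=\sum_i\mathbb E\|\xi_iZ^{1/2}\|^2\le4\sum_i\frac{d_i(X^1)^2}{\pi_i}\le8\Gamma^2.$$

Admissibility does not depend on $Z$. Let $\mathcal V$ be the set of matrices $V$ arising from all finitely supported distributions on admissible vectors with the required means. This set is bounded, and it is convex because distributions can be mixed. Apply the minimax theorem to $\operatorname{tr}(VZ)$ on $\overline{\mathcal V}\times\mathcal Z$. It yields an element of $\overline{\mathcal V}$ of norm at most $8\Gamma^2$, and hence an element of $\mathcal V$ of norm at most $9\Gamma^2$. ∎

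### 3.8. Proof of Theorem 3.1

We use the following concentration inequality.

**Fact 3.8 (Matrix Bernstein [Tro12, Thm. 1.6]).** *Let $S_l$ be independent, centered $n\times n$ matrices with $\|S_l\|\le R$. Suppose that $\sum_l\mathbb ES_lS_l^\top$ and $\sum_l\mathbb ES_l^\top S_l$ both have norm at most $v$. Then*
$$\mathbb P\Big(\Big\|\sum_lS_l\Big\|\ge\delta\Big)\le2n\exp\Big(-\frac{\delta^2/2}{v+R\delta/3}\Big).$$

**Averaging.** Let $\zeta_1,\dots,\zeta_n$ be centered random row vectors with $\|\zeta_i\|\le\beta_i$ and $\|\sum_i\mathbb E\zeta_i^\top\zeta_i\|\le\rho^2$. For $0<\delta\le\rho$, choose integers
$$m_i\ge\gamma(\beta_i^2+\rho^2)/\delta^2,\qquad\gamma=3\log(4n).\tag{3.6}$$
Form the matrix whose row $i$ is the average of $m_i$ copies of $\zeta_i$, with all copies independent. Fact 3.8 applies with $v=\delta^2/\gamma$ and $R=\delta/(2\gamma)$. The matrix has norm at least $\delta$ with probability at most $2ne^{-3\gamma/7}<1/2$.

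**The scaling.** The inequality $K\pi\le\pi$ gives
$$\pi_i\ge\frac1{6n}\sum_j\pi_j,\qquad N\pi\le6\pi,\qquad|L^{-1}|\pi\le6\lambda\pi.$$
The first bound proves (b). If $\|B\|_1\le a$ and $|B|\pi\le a'\pi$, then Cauchy–Schwarz gives
$$(By)_i^2\le a'\pi_i\sum_j|b_{ij}|\,y_j^2/\pi_j.$$
Dividing by $\pi_i$ and summing shows that $\|B\|_D\le\sqrt{aa'}$. In particular,
$$\|L\|_D\le1+\sqrt6,\qquad\|L^{-1}\|_D\le\sqrt6\,\lambda\le\tfrac52\lambda.\tag{3.7}$$

**The upper factor.** Average the random weights of Lemma 3.6, using (3.6) with $\beta_i=\alpha_i$, $\rho=3\Gamma$, and $\delta=\varepsilon/8$. Keep the diagonal and signs of $U$, and call the result $\tilde U$. With probability greater than $1/2$,
$$\|(\tilde U-U)A^{-1}\|_D\le\varepsilon/8.\tag{3.8}$$
The smallest permitted counts add up to $O(n\Gamma^2\log n/\varepsilon^2)$, and each sample has $O(\log n)$ nonzeros. Since $\Gamma^2=O(\log^3n)$, the factor $\tilde U$ meets the bound in (a).

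**The lower factor.** Let $z$ be column $j$ of $N$, so that $\sum_iz_i\le1$. Consider the nonnegative vectors $z'$ supported within the support of $z$ such that
$$\sum_iz'_i=\sum_iz_i,\qquad\sum_iz'_i/\pi_i=\sum_iz_i/\pi_i.\tag{3.9}$$
Decomposing $z$ into vertices of this polytope gives a random $z'$ with mean $z$ and at most two nonzeros. Substitute $z'$ for $z$, keeping the signs of $L$. Up to fixed signs, column $j$ of $DLD^{-1}$ changes by $\zeta_j^\top=\sqrt{\pi_j}\,D(z'-z)$.

The entries of $z$ and $z'$ are at most one. By (3.9),
$$\|\zeta_j\|\le\beta_j:=2\Big(\pi_j\sum_iN_{ij}/\pi_i\Big)^{1/2},\qquad\sum_j\beta_j^2=4\sum_i\frac{(N\pi)_i}{\pi_i}\le24n.$$
Cauchy–Schwarz gives $z'z'^\top\preceq\operatorname{diag}(z')$. The covariance of $z'$ is therefore at most $\operatorname{diag}(z)$, and
$$\sum_j\mathbb E\zeta_j^\top\zeta_j\preceq\operatorname{diag}\big((N\pi)_i/\pi_i\big)\preceq6I.$$
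Average with $\rho=5$ and $\delta=\varepsilon/(5\lambda)$. This produces a unit lower triangular $\tilde L$ from $O(\varepsilon^{-2}n\log^3n)$ samples. With probability greater than $1/2$,
$$\|\tilde L-L\|_D\le\varepsilon/(5\lambda).\tag{3.10}$$

**Combining the factors.** By the union bound, some outcome satisfies both (3.8) and (3.10). For this outcome, (3.7) and a Neumann series give (d). Moreover,
$$(\tilde L\tilde U-A)A^{-1}=\tilde L(\tilde U-U)A^{-1}+(\tilde L-L)L^{-1}.$$
Each term has $\|\cdot\|_D$-norm at most $\varepsilon/2$, which proves (c).

If $A$ is symmetric, then $L=U^\top\operatorname{diag}(U)^{-1}$. In this case take $z'=w'/u_{jj}$, where $w'$ is the sample for row $j$ of $U$. This vector is nonnegative, has mean $z$, and satisfies (3.9) by (3.3). The estimates for $\tilde L$ used nothing else. Take the larger of the two sample counts for each $j$. The union bound and (a) still hold, and $\tilde U=\operatorname{diag}(U)\tilde L^\top$.

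**Removing the standard-case assumption.** Properties (a)–(d) are unchanged when $A$ and $\tilde U$ are multiplied on the right by the same nonsingular diagonal matrix. We may therefore assume that the diagonal of $A$ is nonnegative.

If $A$ is strictly column dominant, then $\mathcal M(A)^{-1}\ge0$ and $x=\mathcal M(A)^{-1}\mathbf 1$ is positive. The matrix $A\operatorname{diag}(x)$ is in the standard case, so the theorem holds for $A$. A symmetric $A$ is already in the standard case and needs no such scaling.

If $A$ is only weakly dominant, apply the result to $A+\mu I$ with $\mu\downarrow0$, normalizing $\|D\|=1$. By (b), the matrices $D$ and $D^{-1}$ remain bounded. By (d), so does $\tilde L$. By (c) and (d),
$$\|D\tilde Ux\|\le10\lambda\|D(A+\mu I)x\|,\tag{3.11}$$
so $\tilde U$ is bounded as well. Pass to a convergent subsequence with a fixed permutation. All conclusions, including the symmetric one, persist in the limit. ∎

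### 3.9. Proof of Corollary 3.2

We import the stability theorem of Epperly, Greenbaum, and Nakatsukasa.

**Fact 3.9 ([EGN25, Thm. 6.3]).** *Suppose that $\operatorname{cond}(B)u\ll1$, that $\operatorname{cond}(BQ^{-1})$ is bounded by an absolute constant, and that $B$, $B^\top$, $Q^{-1}$, and $Q^{-\top}$ are applied backward stably. Then Lanczos on the preconditioned normal equations, with iterative refinement, solves $Bx=c$ with relative backward error $\lesssim u$. It uses $O(\log(1/u))$ such applications and $O(n\log(1/u))$ further operations.*

Round the entries of $D$ to powers of two, obtaining $\hat D$ with $\operatorname{cond}(\hat DD^{-1})=O(1)$. Set $B=\hat DA$, $c=\hat Db$, and $Q=\hat D\tilde L\tilde U$. The scalings are exact in floating point. By (3.1), $\operatorname{cond}(BQ^{-1})=O(1)$. By (b), $\operatorname{cond}(B)u\ll1$.

Rounding the factors and solving by substitution perturb them entrywise by relative amounts $O(nu)$ [Hig02, Thm. 8.5]. Parts (b) and (d), together with (3.11) at $\mu=0$, give $\|\tilde L\|\|\tilde U\|\lesssim\|A\|$. Parts (b) and (c) give $\|\hat D\|\|A\|\lesssim\|Q\|$. Solves with $Q$ and $Q^\top$ are thus backward stable, and Fact 3.9 applies. Undoing the scaling multiplies the relative backward error by at most $\operatorname{cond}(\hat D)=O(\sqrt n)$. ∎

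### 3.10. Proof of Theorem 2.1

Let $1\le p\le n/2$, $q=n-p$, and $0<\beta\le\sqrt n/(6C)$. For $W\in\{0,1\}^{p\times q}$, define
$$A_W=\begin{bmatrix}nI_p&-W\\0&\beta I_q\end{bmatrix}.$$
This matrix is strictly row dominant. It is also column dominant when $\beta\ge p$.

We first show that a near-orthogonalizer determines most of $W$. Suppose $P$ satisfies (1.1) for $A_W$. After multiplying $P$ by a scalar, $\|A_Wx\|\le\|Px\|\le C\|A_Wx\|$ for all $x$. Split $P=[P_1\ P_2]$ after column $p$, and set
$$H=-n(P_1^\top P_1)^{-1}P_1^\top P_2.$$
This matrix does not depend on the scalar. For each $z$, the vector $y=Hz/n$ minimizes $\|P_1y+P_2z\|$. Therefore
$$\|(H-W)z\|\le\left\|P\begin{bmatrix}Hz/n\\z\end{bmatrix}\right\|\le\left\|P\begin{bmatrix}Wz/n\\z\end{bmatrix}\right\|\le C\beta\|z\|.$$
Thus $\|H-W\|_F^2\le pC^2\beta^2$. Thresholding $H$ at $1/2$ gives a binary matrix $\hat W$ that differs from $W$ in at most $4pC^2\beta^2\le pq/4$ entries. By Hoeffding's inequality, a Hamming ball of this radius contains at most a fraction $e^{-pq/8}$ of all binary matrices. At least $e^{pq/8}$ different matrices $\hat W$ must occur as $W$ varies.

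Let $s$ be the least size that suffices for every $A_W$, so that $n\le s\le n^2$. Each factor has at least $n$ nonzeros, so there are at most $n$ factors. The number of choices of exponents and sparsity patterns is $n^{O(s)}$.

Fix one choice. Replacing inverses by adjugates changes $P$ only by a nonzero scalar. The entries of $P$ then become polynomials of degree at most $n^2$ in at most $s$ variables. The matrix $\hat W$ is determined by the signs of
$$\det(P_1^\top P_1)\,(H_{ij}-1/2),$$
which are at most $n^2$ polynomials of degree at most $n^3$. By Warren's theorem in the form of [Alo95, Prop. 5.5], $m\ge s$ polynomials of degree at most $d$ in $s$ variables have at most $(8edm/s)^s$ sign patterns. Hence only $n^{O(s)}$ matrices $\hat W$ occur, and $s=\Omega(pq/\log n)$.

For (a), take $p=\beta=\lfloor\sqrt n/(6C)\rfloor$. If this number is zero, the trivial bound $s\ge n$ suffices. For (b), take $p=\lfloor n/2\rfloor$ and $\beta=\sqrt n/(6C)$. ∎
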